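\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Time Horizon of Physics-Informed Neural Networks\\ for Fokker-Planck PDEs without Boundary Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics-informed neural networks (PINNs) for the Fokker-Planck equation are sometimes trained on a bounded box from the initial condition and the residual alone, with no boundary term. Such a loss vanishes on infinitely many functions. We ask whether keeping the network weights small selects the true density, and we answer this for Tanh and Softplus networks of any fixed depth and unlimited width. Analyticity replaces the missing boundary condition: on networks of bounded size, a loss of $\eps^2$ determines the solution at time $t$ to accuracy exactly $\eps^{(c(t)+o(1))/\log\log(1/\eps)}$, with $c(t)$ explicit. However, the size needed to reach that loss can grow on the same scale, and the competition produces a sharp time horizon. For linear dynamics with Gaussian initial density, the complex zeros of the covariance determinant give the horizon. As the loss tends to zero, all networks of nearly minimal size converge to the density before the horizon and blow up after it, and we find the exact rate in both regimes. For scalar Brownian motion, the horizon is the time at which the variance doubles, whatever the depth, weight bounds or box. For scalar polynomial drift of degree at least two, it is zero. For linear dynamics, reparametrizing the time input removes the horizon.
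\end{abstract}

\section{Introduction}\label{sec:intro}

The probability density function (PDF) of a stochastic differential equation (SDE) solves a Fokker-Planck partial differential equation (FP-PDE) on the whole state space. A solver can only visit a bounded region, and the values of the PDF on the edge of that region are unknown. Grid methods impose an artificial boundary condition there. A \emph{physics-informed neural network} (PINN) can be trained without one. This is what \citet{kong2025} do in their Fokker-Planck experiments. They fit a network $\hat p$ on a box, penalizing only the initial mismatch and the residual. A second network $\hat e_1$, trained in the same way, estimates the error, and $2\max_x|\hat e_1|$ serves as a worst-case error bound. \citet{kong2026} apply the method to orbital uncertainty, and state explicitly that the box carries no boundary condition.

Without boundary data, the PDE on the box has infinitely many solutions, because probability may flow in from outside. Any guarantee based on this loss must therefore come from the networks. There is a reason to expect one. Probability that enters from outside needs time to reach the interior, so two solutions agree there to infinite order at $t=0$. Networks with the usual smooth activations are analytic, and an analytic function is determined by its Taylor series. This suggests our question: \emph{does training with small weights supply the missing boundary condition?}

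In this work, we show that it does so up to a sharp time. A loss of $\eps^2$ fixes about
\begin{equation}\label{eq:N}
N=N(\eps):=\frac{\log(1/\eps)}{\log\log(1/\eps)}
\end{equation}
Taylor coefficients in time and essentially nothing else. The smallest networks that reach this loss then behave like partial sums of a power series. In particular, a singularity of the PDF in the \emph{past} limits how far they can see into the future. For example, let $p(\cdot,t)$ be the centered Gaussian density of variance $1+t$, and use one Tanh layer with input weights in $[-W,W]$. If $\hat p_\eps$ has loss at most $\eps^2$ and nearly minimal output weights, we prove that
\[
\max_{x\in\text{box},\;s\le t}|p(x,s)-\hat p_\eps(x,s)|=\Big(\frac{\tanh(Wt/2)}{\tanh(W/2)}+o(1)\Big)^{N(\eps)}
\]
for every $t>0$ in the training window. The error tends to zero for $t<1$ and to infinity for $t>1$, although the residual tends to zero on the entire window.

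Our contributions are:
\begin{itemize}
\item the exact modulus of stability of the boundary-free loss, including the constant in the exponent (Theorem~\ref{thm:modulus});
\item bounds on the network size needed to reach a given loss, and on the resulting error, for polynomial drift in any dimension (Theorem~\ref{thm:general});
\item the exact horizon and rates for linear SDEs (Theorem~\ref{thm:linear}), and a zero horizon for scalar nonlinear polynomial SDEs (Theorem~\ref{thm:nonlinear});
\item the exact threshold above which an error network can be trusted (Corollary~\ref{cor:alpha}), and a change of the time input that removes the horizon for linear SDEs (Proposition~\ref{prop:time}).
\end{itemize}

\paragraph{Related Work}
Residual-based error bounds for PINNs usually start from a well-posed problem. \citet{mishra2023} assume a stability estimate for the PDE. \citet{mukherjee2026} prove convergence over compact hypothesis classes when the solution is unique, and turn verified residual, initial and boundary errors into solution bounds. \citet{krasowski2026} solve the error equation by finite differences, with the boundary conditions enforced exactly. For unknown boundary conditions, \citet{mishra2022} use conditional stability together with observations of the solution in a subdomain. Our problem has no such observations, and its solution is not unique even among smooth functions. The nonuniqueness also differs from the one caused by finitely many collocation points \citep{langer2026}, since it persists for the exact integral loss.

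The closest idea that we know is that of \citet{kahou2024}, who argue that the inductive bias of machine learning can replace long-run boundary conditions in economic models. We prove a statement of this kind for lateral boundary conditions of FP-PDEs, and find where it fails. To our knowledge, neither the modulus nor the horizon has been identified before, even for the heat equation.

Our tools are classical. The link between analyticity at the initial time and backward solvability of the heat equation is studied by \citet{dong2020}, and divergent time series go back to \citet{kovalevskaya1875}. We use an exponentially weighted energy in the manner of \citet{gaffney1959}. We solve the PDE sideways, as in the example of \citet{tychonoff1935} and in flatness-based control \citep{laroche2000}, with the shrinking-domain estimates of \citet{ovsyannikov1965}. Our networks are built from Fourier integrals, as in \citet{barron1993}. The proof of Theorem~\ref{thm:general} follows the pattern of the Bernstein--Walsh theorem \citep{ransford1995}. Continuation of a bounded analytic function from a fixed set is H\"older stable \citep{demanet2019,trefethen2020}. Here the set on which the error is small shrinks with the loss, which causes the iterated logarithm.

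\section{Problem Formulation}\label{sec:problem}

Consider the SDE $d\bm x=f(\bm x,t)\,dt+g\,d\bm w$ in $\R^n$ with initial PDF $p_0$, and put $a=gg^\top/2$. The PDF $p$ satisfies
\[
\D[p]:=\partial_tp+\nabla\cdot(fp)-\sum_{i,j}\partial_i\partial_j(a_{ij}p)=0,\qquad p(\cdot,0)=p_0 .
\]
Training takes place on $\Omega=X'\times[0,T]$, where $X'=[-R,R]^n$.

\begin{assumption}\label{ass:sde}
The matrix $g$ is constant and nonzero. The drift is a polynomial in $x$. Its coefficients are entire functions of $t$ that are real on $\R$ and bounded on every horizontal strip. The PDF $p$ is smooth on $\Omega$, and $p_0\not\equiv0$ on $X'$.
\end{assumption}

The matrix $a$ may be singular, and coefficients such as $\sin t$ are allowed. This covers the dynamics of all SDEs in \citet{kong2025} except the pendulum. We study the infinite-sample form of their loss,
\begin{equation}\label{eq:loss}
\Loss(\hat p)=|p-\hat p|_\D^2,\qquad |v|_\D^2:=\|v(\cdot,0)\|_{L^2(X')}^2+\|\D[v]\|_{L^2(\Omega)}^2 .
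\end{equation}
It depends on $p$ only through $p_0$. Fixed positive weights on the two terms would change none of our results.

\begin{definition}[Networks and their size]\label{def:net}
Fix an activation, Tanh or Softplus, a depth $L\ge1$, and bounds $W>0$ and $V\ge1$. Consider fully connected networks with input $(x,t)$ and arbitrary widths and biases. The first-layer weights lie in $[-W,W]$, and the incoming weights of each later hidden neuron have $\ell^1$ norm at most $V$. A \emph{feature} is the output of a neuron in the $L$-th hidden layer. Let $\Net$ be the vector space of finite sums $v=c_0+\sum_{j\ge1}c_jF_j$, with features $F_j$ and real $c_j$. The \emph{size} of $v$ is
\[
\|v\|:=|v(0,0)|+\inf\sum_{j\ge1}|c_j|,
\]
where the infimum is over all representations of $v$.
\end{definition}

The least size that reaches loss $\eps^2$, and the set of \emph{near-minimal} networks, are
\begin{align*}
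M(\eps)&:=\inf\{\|\hat p\|:\hat p\in\Net,\ \Loss(\hat p)\le\eps^2\},\\
\mathcal M_\eps&:=\{\hat p\in\Net:\Loss(\hat p)\le\eps^2,\ \|\hat p\|\le2M(\eps/2)\}.
\end{align*}
For example, if a minimizer of the regularized loss $\Loss+\lambda\|\cdot\|$, $\lambda>0$, has $\Loss=\eps^2$, then it lies in $\mathcal M_\eps$.

\begin{problem}\label{prob:main}
For $t\in(0,T]$, determine the behavior as $\eps\to0$ of the best error bound that is valid for all near-minimal networks,
\[
B^*(\eps,t):=\sup_{\hat p\in\mathcal M_\eps}\ \max_{x\in X'}|p(x,t)-\hat p(x,t)| .
\]
\end{problem}

Throughout, $\Lambda=\log(1/\eps)$ and $N=\Lambda/\log\Lambda$. Limits are taken as $\eps\to0$, with the SDE, $\Omega$, $L$, $W$ and $V$ fixed. Positive constants $c,C$ may depend on these data and may change from line to line.

\section{Analytic Structure of PINNs}\label{sec:structure}

We first show that the architecture enters Problem~\ref{prob:main} through a single number $h$. For Softplus, let $h=\pi/(WV^{L-1})$. For Tanh, let $h=\theta_1/W$, where $\theta_L=\pi/2$ and $\theta_l=\arctan(\theta_{l+1}/V)$ for $l<L$. We write $z$ for complex time and define
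\[
S=\{|\Im z|<h\},\qquad \phi(z)=\tanh\frac{\pi z}{4h},\qquad G_r=\{z\in S:|\phi(z)|<r\}.
\]
The function $\phi$ maps the strip $S$ conformally onto the unit disc.

\begin{lemma}\label{lem:tube}
Every $v\in\Net$ extends holomorphically to the tube $\mathcal T=\{y\in\C^{n+1}:|\Im y|_1<h\}$. The family $\{v:\|v\|\le1\}$ is uniformly bounded on each compact subset of $\mathcal T$.
\end{lemma}

Conversely, functions that are holomorphic on a wider strip are cheap to approximate.

\begin{lemma}\label{lem:approx}
Fix $h'>h$, $\eta>0$, $\kappa>0$ and an integer $d\ge2$. Let $u$ be holomorphic on $\C^n\times\{|\Im z|<h'\}$ and real at real points, with $|u(x,z)|\le A\exp(\kappa|x|^d)$. Then for every integer $m\ge1$ there is $v\in\Net$ with
\[
\|u-v\|_{C^3(\Omega)}\le A\,(C/m)^m,\qquad \|v\|\le CAe^{\eta m},
\]
where $C$ does not depend on $u$, $A$ or $m$.
\end{lemma}

Lemma~\ref{lem:approx}, applied to polynomials, shows that $M(\eps)<\infty$. Lemma~\ref{lem:tube} and $p_0\not\equiv0$ show that $M(\eps)\ge c$ for small $\eps$. Hence $\mathcal M_\eps$ is nonempty.

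Next we need a supply of exact solutions. They come from treating a noisy space direction as the evolution variable. This construction does not involve the box, so for it we use orthonormal coordinates in which $a$ is diagonal and $a_{11}>0$. Let $I$ denote integration from $0$ to $x_1$, and put
\begin{equation}\label{eq:K}
Ku=\frac1{a_{11}}\Big(I^2\partial_zu-I^2\sum_{j>1}a_{jj}\partial_j^2u+I^2\sum_{j>1}\partial_j(f_ju)+I(f_1u)\Big).
\end{equation}
Then $\D=-a_{11}\partial_1^2(1-K)$. Thus $\D[u]=0$ exactly when $(1-K)u$ is affine in $x_1$.

\begin{lemma}\label{lem:sideways}
Let $G\subset\{|\Im z|<2h\}$ be open. On holomorphic functions on $\C^n\times G$, the series $\mathcal R=\sum_{\ell\ge0}K^\ell$ converges locally uniformly and is the two-sided inverse of $1-K$. Let $d=\max(2,1+\deg f)$. If $\varrho\ge1$, $|x|\le\varrho$ and $\{|z-z_0|\le\delta\}\subset G$, then
\[
|\mathcal R\psi(x,z_0)|\le 2\exp\big(C\varrho^2/\delta+C\varrho^d\big)\sup_{|y|\le C\varrho,\ |z-z_0|\le\delta}|\psi(y,z)| ,
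\]
where $C$ depends only on $f$, $a$, $n$ and $h$.
\end{lemma}

Note that $\mathcal R\psi=\psi$ at $x=0$, and that $\mathcal R\psi$ is real at real points whenever $\psi$ is. All proofs are in Appendix~\ref{app:proofs}.

\section{Sharp Stability without Boundary Conditions}\label{sec:stability}

We now determine how much the loss in Eq.~\eqref{eq:loss} controls. For a short time, the boundary has almost no influence on the inner box $X''=[-R/2,R/2]^n$. Let $\tau=1/(\Lambda\log\Lambda)$.

\begin{lemma}\label{lem:short}
Let $\mathcal F$ be a family of real smooth functions on $\Omega$ that extend holomorphically, with a common bound, to a fixed complex neighborhood of $X'\times\{0\}$. Uniformly over $v\in\mathcal F$ with $|v|_\D\le\eps$,
\[
\sup_{|z|\le\tau}\|v(\cdot,z)\|_{L^2(X'')}\le\eps^{1-o(1)} .
\]
This holds for arbitrary smooth coefficients $f(x,t)$ and $a(x,t)\succeq0$.
\end{lemma}

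Analyticity then carries the smallness to the whole box and to later times.

\begin{lemma}\label{lem:continue}
Let $\mathcal F$ be a family of holomorphic functions on $\mathcal T$ that is uniformly bounded on compact sets, and let $0<\rho<\rho'<1$. There is a convex complex neighborhood $U$ of $X'$ with the following property. If $v_\eps\in\mathcal F$ and $\sup_{|z|\le\tau/2}\|v_\eps(\cdot,z)\|_{L^2(X'')}\le\eps^{1-o(1)}$, then $|v_\eps|\le(\rho')^{N}$ on $U\times\overline{G_\rho}$ for all small $\eps$.
\end{lemma}

These two steps lose nothing in the exponent.

\begin{theorem}[Exact modulus of stability]\label{thm:modulus}
For every $t\in(0,T]$,
\[
E(\eps,t):=\sup\Big\{\max_{x\in X'}|v(x,t)|:\ v\in\Net,\ \|v\|\le1,\ |v|_\D\le\eps\Big\}=\phi(t)^{(1+o(1))N(\eps)} .
\]
\end{theorem}

Equivalently, $E(\eps,t)=\eps^{(c(t)+o(1))/\log\log(1/\eps)}$ with $c(t)=\log\coth(\pi t/(4h))$. So two networks of bounded size and small loss are close to each other. The modulus is better than every power of $1/\log(1/\eps)$ and worse than every power of $\eps$. The constant $c(t)$ does not depend on the dimension, the dynamics or the box.

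\begin{remark}
The networks in the lower bound have uniformly small initial values, and their residuals are small in $C^1(\Omega)$. The lower bound therefore also holds for every choice of collocation points in $\Omega$, and with a penalty on the gradient of the residual such as the one in \citet{kong2025}.
\end{remark}

\section{The Time Horizon}\label{sec:horizon}

Theorem~\ref{thm:modulus} does not yet give convergence to $p$, because $M(\eps)$ may grow. We bound its growth by two radii of analyticity. Say that a holomorphic function on $\C^n\times G$ has \emph{finite order} if it is bounded by $C\exp(C|x|^d)$ for some $C$ and $d$.

\begin{definition}\label{def:radii}
Let $r_-$ be the supremum of those $r\in(0,1)$ for which some holomorphic function of finite order on $\C^n\times G_r$ agrees with $p$ on $\Omega\cap(\C^n\times G_r)$. Let $r_+$ be the supremum of those $r\in(0,1)$ for which $\D[u]=0$, $u(\cdot,0)=p_0$ has a holomorphic solution near $X'\times G_r$. We set $\sup\emptyset=0$ and $1/0=\infty$.
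\end{definition}

\begin{theorem}[Size and error]\label{thm:general}
For every $t\in(0,T]$,
\[
\frac1{r_+}\le\limsup_{\eps\to0}M(\eps)^{1/N}\le\frac1{r_-},\qquad
\frac{\phi(t)}{r_+}\le\limsup_{\eps\to0}B^*(\eps,t)^{1/N}\le\frac{\phi(t)}{r_-}.
\]
The last inequality also holds when the error is maximized over $X'\times[0,t]$.
\end{theorem}

When $r_-=r_+$, we define the \emph{horizon} $T^*\in[0,\infty]$ by $\phi(T^*)=r_\pm$. The worst-case error then tends to zero for $t<T^*$ and is unbounded for $t>T^*$. Allowing networks larger than $2M(\eps/2)$ can only increase the worst case.

\paragraph{Linear Dynamics}
Let $f=A(t)x+b(t)$, and let $p_0$ be a Gaussian PDF. Then $p(\cdot,t)$ is Gaussian. Its mean $\mu$ and covariance $\Sigma$ solve
\[
\mu'=A\mu+b,\qquad \Sigma'=A\Sigma+\Sigma A^\top+gg^\top,
\]
so they are entire functions of time. In this case the upper limits are limits, and every near-minimal network has the worst-case rate.

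\begin{theorem}[Exact horizon]\label{thm:linear}
For linear dynamics with Gaussian $p_0$,
\[
r_-=r_+=\phi(T^*)=r_*:=\inf\big(\{1\}\cup\{|\phi(z)|:z\in S,\ \det\Sigma(z)=0\}\big)>0 .
\]
Moreover, $M(\eps)^{1/N}\to1/r_*$ and $B^*(\eps,t)^{1/N}\to\phi(t)/r_*$ for every $t\in(0,T]$. If $T^*<\infty$, then for \emph{every} choice of $\hat p_\eps\in\mathcal M_\eps$ and every $t\in(0,T]$,
\begin{equation}\label{eq:every}
\lim_{\eps\to0}\ \Big(\max_{X'\times[0,t]}|p-\hat p_\eps|\Big)^{1/N(\eps)}=\frac{\phi(t)}{\phi(T^*)} .
\end{equation}
\end{theorem}

Thus, if $T>T^*$, near-minimal networks become unbounded on $\Omega$ as their loss tends to zero.

\paragraph{Nonlinear Dynamics}
A nonlinear drift can destroy analyticity at $t=0$, even though all the data are entire.

\begin{theorem}[Zero horizon]\label{thm:nonlinear}
Let $n=1$, let $f=f(x)$ be a polynomial of degree at least two, and let $p_0$ be Gaussian. Then $r_-=r_+=0$. Hence $\limsup_{\eps\to0}B^*(\eps,t)^{1/N}=\infty$ for every $t\in(0,T]$.
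\end{theorem}

This conclusion is weaker than Eq.~\eqref{eq:every}. It concerns the worst near-minimal network, along a sequence of loss levels.

\paragraph{Checking an Error Network}
For $\hat p,\hat e_1\in\Net$, \citet{kong2025} define
\[
\hat e_1^*(t)=\max_{x\in X'}|\hat e_1(x,t)|,\qquad \alpha_1(t)=\frac{\max_{x\in X'}|(p-\hat p-\hat e_1)(x,t)|}{\hat e_1^*(t)} .
\]
They show that $\alpha_1(t)<1$ implies $|p-\hat p|<2\hat e_1^*(t)$ on $X'$. The loss that trains $\hat e_1$ is $\Loss^{(1)}=\Loss(\hat p+\hat e_1)$. Our results say exactly when this loss certifies the bound.

\begin{corollary}[Threshold for the first-order bound]\label{cor:alpha}
Fix $t\in(0,T]$ and $\beta>0$. Consider the pairs with $\hat p+\hat e_1\in\mathcal M_\eps$ and $\hat e_1^*(t)=\beta$. If $\beta>B^*(\eps,t)$, all of them satisfy $\alpha_1(t)<1$. If $\beta<B^*(\eps,t)$, one of them has $\hat e_1^*\equiv\beta$ and $\max_{X'}|(p-\hat p)(\cdot,t)|>2\beta$. In particular, there are no constants $C,\gamma>0$ for which $C(\Loss^{(1)})^\gamma<\min_s\hat e_1^*(s)$ implies $\alpha_1(t)<1$.
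\end{corollary}

Proposition~1 of \citet{kong2025} gives a test of this last form in the infinite-sample limit, based on a stability constant for the error PDE. For the loss restricted to a box, no such constant exists. Before the horizon, however, $B^*(\eps,t)\to0$, so the test is valid with the threshold $B^*$.

\paragraph{Removing the Horizon}
The horizon arises because the networks treat past and future alike. A change of the time input avoids this.

\begin{proposition}[Reparametrized time]\label{prop:time}
Suppose that $p$ extends holomorphically, with finite order, to $\C^n\times O$ for a complex neighborhood $O$ of $[0,T]$. This holds in the setting of Theorem~\ref{thm:linear}. Choose $\gamma>0$ with $[-\gamma,T+\gamma]\subset O$, and put
\[
s(t)=\frac1\beta\log\frac{(T+\gamma)(t+\gamma)}{\gamma\,(T+\gamma-t)} .
\]
Use networks $\hat p(x,t)=v(x,s(t))$ with $v\in\Net$ and size $\|v\|$. If $\beta>0$ is small enough, then all near-minimal networks of this form satisfy
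\[
\max_\Omega|p-\hat p|\le\phi(s(T))^{(1-o(1))N(\eps)} .
\]
\end{proposition}

\section{Examples}\label{sec:examples}

We evaluate the horizon in closed form for several systems. For linear dynamics, let $t_0=\inf\{s>0:\det\Sigma(-s)=0\}$ be the time for which the Gaussian can be run backward. Theorem~\ref{thm:linear} gives $T^*\le t_0$. The identity
\[
|\tanh(u+iv)|^2=\frac{\sinh^2u+\sin^2v}{\sinh^2u+\cos^2v}
\]
shows that $|\phi(z)|\ge\phi(|\Re z|)$. So $T^*=t_0$ whenever $\det\Sigma$ has no zero in $S$ with $|\Re z|<t_0$. Zeros are isolated, so for $t_0<\infty$ this holds for all sufficiently large $W$.

\paragraph{Brownian Motion}
Here $\Sigma(z)=\Sigma_0+zgg^\top$, and all zeros of the determinant are negative reals. Hence
\[
T^*=1/\lambda_{\max}(\Sigma_0^{-1}gg^\top)
\]
for both activations and all $L,W,V,R$. This is the first time at which the variance in some direction has doubled.

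\paragraph{Ornstein-Uhlenbeck Process}
Let $d\bm x=-\beta\bm x\,dt+g\,d\bm w$ in one dimension, with $\beta>0$ and stationary variance $\Sigma_\infty=g^2/(2\beta)$. If $\Sigma_0<\Sigma_\infty$, the zeros of $\Sigma$ are $-t_0+i\pi k/\beta$ for $k\in\mathbb Z$. So $T^*=t_0$ for all $L,W,V$. The scalar linear benchmark of \citet{kong2025} starts from a transition density of age $t_0=1$ and runs for two time units. Its horizon is thus the midpoint of the training window. If $\Sigma_0>\Sigma_\infty$, the zeros nearest the real axis have $|\Im z|=\pi/(2\beta)$. In that case $T^*=\infty$ exactly when $h\le\pi/(2\beta)$.

\paragraph{Cubic Drift}
The scalar nonlinear benchmark of \citet{kong2025} has a cubic drift and a Gaussian initial PDF. Its horizon is zero by Theorem~\ref{thm:nonlinear}.

\begin{remark}[Scope]
These results do not contradict the accuracy reported in those experiments, which was checked against reference solutions. Our statements are asymptotic, their $o(1)$ terms depend on the box, and $N(10^{-7})<6$. They describe the loss and the weights, and say nothing about the path taken by an optimizer. They also assume a linear output layer, and do not cover GELU networks, Softplus outputs or normalized mixtures.
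\end{remark}

\section{Conclusion}

Small weights substitute for a boundary condition only through analytic continuation from the initial time. We found the exact stability of this mechanism and the time at which it breaks down. That time is explicit for linear SDEs with Gaussian data, and it is zero for scalar nonlinear polynomial SDEs with Gaussian data. Beyond it, an error certificate needs a different architecture or further information, such as boundary values or conservation of mass. It remains open whether the analogue of Eq.~\eqref{eq:every} holds for nonlinear drift, and what the horizon is for nonlinear systems in several dimensions.

\appendix
\section{Proofs}\label{app:proofs}

We use the two-constants theorem \citep[Ch.~4]{ransford1995}. Let $s\le A$ be subharmonic on a bounded planar domain, with upper limit at most $A'\le A$ on a Borel subset of the boundary. If $\omega$ is the harmonic measure of that subset, then $s\le\omega A'+(1-\omega)A$.

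One standard consequence is the following. Let $U\Subset U_1$ be products of open rectangles in $\C$, with $X'\subset U$. There are $C$ and $\theta\in(0,1)$ such that every bounded holomorphic $w$ on $U_1$ satisfies
\begin{equation}\label{eq:holder}
\sup_U|w|\le C\,\|w\|_{L^2(X'')}^{\theta}\big(\sup_{U_1}|w|\big)^{1-\theta}.
\end{equation}
Indeed, the two-constants theorem in one variable at a time gives this with $L^\infty(X'')$ in place of $L^2(X'')$. One then uses $\|w\|_{L^\infty}\le C\|w\|_{L^2}^{2/(n+2)}\|w\|_{C^1}^{n/(n+2)}$ on $X''$ and Cauchy's estimate.

Since $\log N\sim\log\Lambda$, we also have, for fixed $C,\eta>0$,
\begin{equation}\label{eq:m}
m=\lceil(1+\eta)N\rceil\quad\Longrightarrow\quad(C/m)^m=\eps^{1+\eta+o(1)} .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:tube}}

For real $u$ and $|v|<\pi/2$,
\begin{equation}\label{eq:tanh}
|\Im\tanh(u+iv)|=\frac{|\sin2v|}{\cosh2u+\cos2v}\le\tan|v|,
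\end{equation}
and the inequality is strict if $u\ne0$ and $v\ne0$. Softplus, $\log(1+e^s)$, is holomorphic for $|\Im s|<\pi$. Its imaginary part $\arg(1+e^s)$ lies between $0$ and $\Im s$.

Fix $h''<h$ and let $|\Im y|_1\le h''$. The first-layer preactivations have imaginary part at most $Wh''$ in modulus. By induction and the definition of $h$, all preactivations stay in a fixed closed substrip of $\{|\Im s|<\pi/2\}$ for Tanh, or of $\{|\Im s|<\pi\}$ for Softplus. The derivative of the activation is bounded on that substrip. By the chain rule, all features satisfy $|\nabla F(y)|\le C(h'')$. Hence $|v(y)|\le(1+C(h'')|y|)\|v\|$. \qed

\subsection{Proof of Lemma~\ref{lem:approx}}

\emph{Step 1: a ridge profile with a singularity at distance $h$.}
For Tanh, let $s_1=Ws$, $s_{l+1}=V\tanh s_l$ and $\Psi(s)=\tanh s_L$. Then $\Psi(w\cdot y+b)$ is a feature whenever $|w|_\infty\le1$ and $b\in\R$.

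For Softplus, let $\Psi(s)=\log(1+e^{\pi s/h})$. As $b'\to+\infty$, the function $\log(1+e^{s+b'})-b'$ tends to $s$ locally uniformly, with all derivatives. The constant $-b'$ can be absorbed in the next bias. So $\Psi(w\cdot y+b)$ is a $C^3(\Omega)$ limit of features.

We claim that, for some $\gamma>0$, the function $\Psi''$ is meromorphic on $\{|\Im s|<h+2\gamma\}$, has poles exactly at $\pm ih$, and decays exponentially as $|\Re s|\to\infty$. This is clear for Softplus, and for Tanh with $L=1$.

Consider Tanh with $L\ge2$. By Eq.~\eqref{eq:tanh}, $|\Im s|\le h$ implies $|\Im s_l|\le\theta_l$ for all $l$. A pole of $\Psi$ requires $|\Im s_L|=\pi/2$, hence equality at every step. This forces $s=\pm ih$, and at these points $s_L=\pm i\pi/2$. Since $\theta_l<\pi/2$ for $l<L$, the function $s_L$ is holomorphic on a slightly wider strip. It tends there to real constants, exponentially fast, as $\Re s\to\pm\infty$. So a slightly wider closed strip contains only finitely many poles of $\Psi$, and the claim follows for small $\gamma$.

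Write $\hat k(\lambda)=\int k(s)e^{-i\lambda s}ds$. Moving the contour to $\Im s=-(h+\gamma)$ gives, for $\lambda>0$,
\[
\widehat{\Psi''}(\lambda)=q(\lambda)e^{-h\lambda}+O(e^{-(h+\gamma)\lambda}),
\]
with a nonzero polynomial $q$. So there is $\lambda_0\ge1$ with $|\widehat{\Psi''}(\lambda)|\ge ce^{-h\lambda}$ for all $\lambda\ge\lambda_0$.

\emph{Step 2: plane waves.}
For $\lambda\ge\lambda_0$ let $k_\lambda(s)=\Psi(s+\pi/\lambda)-2\Psi(s)+\Psi(s-\pi/\lambda)$. This is the convolution of $\Psi''$ with $(\pi/\lambda-|s|)_+$. Hence $\hat k_\lambda(\lambda)=4\lambda^{-2}\widehat{\Psi''}(\lambda)$. Also, $k_\lambda$ and its first three derivatives are bounded by $Ce^{-c|s|}$, uniformly in $\lambda$. Given $\xi\in\R^{n+1}$, put $\lambda=\max(\lambda_0,|\xi|_\infty)$ and $w=\xi/\lambda$. Then
\begin{equation}\label{eq:wave}
e^{i\xi\cdot y}=\frac1{\hat k_\lambda(\lambda)}\int_\R k_\lambda(w\cdot y-b)\,e^{i\lambda b}\,db,\qquad
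\frac1{|\hat k_\lambda(\lambda)|}\le C(1+|\xi|)^2e^{h|\xi|_\infty}.
\end{equation}

\emph{Step 3: an entire cutoff.}
Fix $h<h''<h'$ and let $\Pi=\{y\in\C^{n+1}:|\Im y|_\infty\le h''\}$. Put
\[
\sigma(y)=\sum_iy_i^{2d},\qquad \chi_m=e^{-\sigma}\sum_{k<m}\frac{\sigma^k}{k!}.
\]
On compact sets, $|1-\chi_m|\le C^m/m!$. By Cauchy's estimate, $\|u-u\chi_m\|_{C^3(\Omega)}\le A(C/m)^m$.

We also have $\sum_{k<m}|\sigma|^k/k!\le e^{\eta m}\exp(e^{-\eta}|\sigma|)$. As $|y|\to\infty$ in $\Pi$, the ratio $\sigma(y)/\sum_i(\Re y_i)^{2d}$ tends to $1$. Therefore $e^{-\eta}|\sigma|-\Re\sigma\le C-c|y|^{2d}$ on $\Pi$, and so
\[
|u\chi_m|\le CAe^{\eta m}e^{-|y|^2}\quad\text{on }\Pi .
\]
In the Fourier integral of $u\chi_m$, shift the contour by $h''$ in the coordinate where $|\xi_i|$ is largest. This gives $|\widehat{u\chi_m}(\xi)|\le CAe^{\eta m}e^{-h''|\xi|_\infty}$.

\emph{Step 4: the network.}
Insert Eq.~\eqref{eq:wave} into the Fourier inversion formula for $u\chi_m$, keep only $|b|\le m^2$, and take real parts. Since $h''>h$, the integrals over $\xi$ converge. The discarded part has $C^3(\Omega)$ norm at most $CAe^{\eta m-cm^2}\le A(C/m)^m$.

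The remaining part is an integral of functions $\Psi(w\cdot y+b)$ over a compact set of parameters, against a real measure of total variation at most $CAm^2e^{\eta m}$. By Step 1, it is a $C^3(\Omega)$ limit of networks $v$ whose sums $\sum|c_j|$ obey the same bound. A close enough $v$ has the stated accuracy. It also satisfies $|v(0,0)|\le|u(0,0)|+A(C/m)^m\le CA$. Running the argument with $\eta/2$ absorbs the factor $m^2$. \qed

\subsection{Proof of Lemma~\ref{lem:sideways}}

Write $K=K_1+K_2+K_3+K_4$ for the four terms in Eq.~\eqref{eq:K}. Let $\Gamma\ge1$ be a constant to be chosen. Let $A$ and $F$ be the suprema of $|\psi|$ and $|f|$ on the polydisc
\[
|x_1|\le\varrho,\qquad |x_j|\le(1+\Gamma)\varrho\quad(j>1),\qquad |z-z_0|\le\delta .
\]
Consider a product of $\ell$ operators in which $K_i$ occurs $k_i$ times. It contains $k_1$ derivatives in $z$, $\nu=2k_2+k_3$ derivatives in $x_2,\dots,x_n$, and $k_3+k_4$ multiplications by components of $f$. The number of integrations is $q=2k_1+\nu+k_3+k_4$.

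Estimate each derivative by Cauchy's inequality. For a time derivative, shrink the radius in $z$ by $\delta/k_1$. For a space derivative, shrink the radii in $x_2,\dots,x_n$ by $\Gamma\varrho/\nu$. Derivatives and multiplications change only the constant in a bound of the form $\text{const}\cdot|x_1|^i/i!$, and $I$ raises $i$ by one. So for $|x|\le\varrho$ and $z=z_0$, the product applied to $\psi$ is at most
\[
AC_0^\ell\,\frac{\varrho^q}{q!}\Big(\frac{k_1}\delta\Big)^{k_1}\Big(\frac\nu{\Gamma\varrho}\Big)^\nu F^{k_3+k_4}
\le A(e^2C_0)^\ell\,\frac{(\varrho^2/\delta)^{k_1}}{k_1!}\,\Gamma^{-2k_2}\,\frac{(\varrho F)^{k_3+k_4}}{k_3!\,k_4!}.
\]
Here $C_0\ge1$ depends only on $a$ and $n$, and we used $k^k\le e^kk!$ and $q!\ge(k_1!)^2\,\nu!\,k_3!\,k_4!$.

There are at most $4^\ell$ products with given $k_1,\dots,k_4$. Put $C_1=4e^2C_0$ and $\Gamma^2=2C_1$. Summing over all $k_i$ gives
\[
\sum_{\ell\ge0}|K^\ell\psi(x,z_0)|\le2A\exp\big(C_1\varrho^2/\delta+2C_1\varrho F\big).
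\]
Assumption~\ref{ass:sde} gives $F\le C\varrho^{\deg f}$, which proves the stated bound. The majorant is uniform for $z_0$ in compact subsets of $G$. So the series converges locally uniformly and $K^\ell\psi\to0$. Hence $\mathcal R$ is a two-sided inverse of $1-K$. \qed

\subsection{Proof of Lemma~\ref{lem:short}}

Write $\D[v]=\partial_tv-\nabla\cdot(a\nabla v)+b\cdot\nabla v+b_0v$ with smooth $b$ and $b_0$. Choose a smooth $\varphi:X'\to[0,1]$ that equals $0$ on $X''$ and $1$ on $\partial X'$. Put $\omega=e^{-2\Lambda\varphi}$ and $Y(t)=\int_{X'}\omega v^2\,dx$.

For $t\le\tau$, the functions $v$ and $\nabla v$ are bounded uniformly over $\mathcal F$. Since $\omega=\eps^2$ on $\partial X'$, the boundary terms in the following integrations by parts are $O(\eps^2)$. Using $a\succeq0$,
\begin{align*}
2\int\omega v\,\nabla\cdot(a\nabla v)&\le C\eps^2-2\int\omega\,\nabla v^\top a\nabla v+4\Lambda\int\omega v\,\nabla\varphi^\top a\nabla v\\
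&\le C\eps^2+2\Lambda^2\int\omega v^2\,\nabla\varphi^\top a\nabla\varphi,\\
-2\int\omega v\,b\cdot\nabla v&\le C\eps^2+\int v^2\,\nabla\cdot(\omega b)\le C\eps^2+C\Lambda Y .
\end{align*}
Thus $Y'\le C\Lambda^2Y+\|\D[v](\cdot,t)\|^2_{L^2(X')}+C\eps^2$. Since $\Lambda^2\tau=o(\Lambda)$, Gr\"onwall's inequality gives
\[
\|v(\cdot,t)\|_{L^2(X'')}\le\eps^{1-o(1)}\qquad(0\le t\le\tau).
\]

It remains to pass from this interval to a disc. Fix $r_0$ and $C$ such that $s(z)=\log(\|v(\cdot,z)\|_{L^2(X'')}/C)$ is subharmonic and nonpositive near $\{|z|\le r_0\}$ for all $v\in\mathcal F$. On $[0,\tau]$ we have $s\le-\Lambda'$, where $\Lambda'=(1-o(1))\Lambda$.

Define $J(z)$ by $(J+1/J)/2=2z/\tau-1$ and $|J|\ge1$. Then $\log|J|$ is continuous, vanishes on $[0,\tau]$, and is harmonic elsewhere. Also $|J|\le7$ for $|z|\le\tau$, and $|J|\ge r_0/\tau$ for $|z|=r_0$. The maximum principle gives
\[
s(z)\le-\Lambda'\Big(1-\frac{\log|J(z)|}{\log(r_0/\tau)}\Big).
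\]
For $|z|\le\tau$, the right side is $-(1-o(1))\Lambda$. \qed

\subsection{Proof of Lemma~\ref{lem:continue}}

Choose $s\in(\rho,1)$ and $\eta\in(0,1)$ with $(\rho/s)^{1-\eta}<\rho'$. Choose $U\Subset U_1$ as in Eq.~\eqref{eq:holder}, with $\overline{U_1}\times\overline{G_s}\subset\mathcal T$. Expand
\[
v_\eps(x,z)=\sum_{k\ge0}v_k(x)\phi(z)^k,\qquad \sup_{U_1}|v_k|\le Cs^{-k}.
\]
On $U\times\overline{G_\rho}$, the terms with $k>(1-\eta)N$ sum to at most $C(\rho/s)^{(1-\eta)N}=o((\rho')^N)$.

Now let $k\le(1-\eta)N$. For a small constant $c$, the curve $|\phi|=c\tau$ lies in $\{|z|\le\tau/2\}$. Since $N\log(1/(c\tau))=(1+o(1))\Lambda$, Cauchy's formula on this curve gives
\[
\|v_k\|_{L^2(X'')}\le\eps^{1-o(1)}(c\tau)^{-k}\le\eps^{\eta-o(1)} .
\]
As $s^{-k}\le\eps^{-o(1)}$, Eq.~\eqref{eq:holder} yields $\sup_U|v_k|\le\eps^{\eta\theta-o(1)}$. There are at most $N+1$ such terms, and $(\rho')^N=\eps^{o(1)}$. So their sum is also $o((\rho')^N)$. \qed

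\subsection{Proof of Theorem~\ref{thm:modulus}}

\emph{Upper bound.}
Let $0<\rho<\rho'<1$ and $A\ge1$, and apply Lemmas~\ref{lem:tube}, \ref{lem:short} and \ref{lem:continue} to $v/(2A)$. For all $\eps$ below a threshold that does not depend on $v$ or $A$, we obtain
\begin{equation}\label{eq:key}
v\in\Net,\quad\|v\|\le2A,\quad|v|_\D\le2\eps\quad\Longrightarrow\quad|v|\le2A(\rho')^{N}\ \text{ on }U\times\overline{G_\rho}.
\end{equation}
Take $\rho=\phi(t)$ and let $\rho'\downarrow\rho$.

\emph{Lower bound.}
Fix $h<h'<h_1<2h$ and $\eta>0$. Let $\phi_1(z)=\tanh(\pi z/(4h_1))$, so that $|\phi_1|<1$ on $\{|\Im z|<h_1\}$. Put $u_m=\mathcal R[\phi_1^m]$. Then $\D[u_m]=0$ and $u_m(0,t)=\phi_1(t)^m$.

We use Lemma~\ref{lem:sideways} twice. With $\delta=(h_1-h')/2$, it gives $|u_m(x,z)|\le C\exp(C|x|^d)$ for $|\Im z|<h'$, uniformly in $m$. With $z_0=0$ and $\delta=1/m$, it gives $|u_m(\cdot,0)|\le(C/m)^m$ on $X'$ for large $m$.

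Lemma~\ref{lem:approx} now provides $v_m\in\Net$ with
\[
\|v_m\|\le Ce^{\eta m},\qquad |v_m|_\D\le(C/m)^m,\qquad v_m(0,t)\ge\tfrac12\phi_1(t)^m
\]
for large $m$. Take $m$ as in Eq.~\eqref{eq:m} and divide $v_m$ by $Ce^{\eta m}$. This shows that $\liminf E(\eps,t)^{1/N}\ge(e^{-\eta}\phi_1(t))^{1+\eta}$. Finally, let $\eta\downarrow0$ and $h_1\downarrow h$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}

Let $\bar M=\limsup M(\eps)^{1/N}\in[1,\infty]$.

\emph{Step 1: $\bar M\le1/r_-$.}
Let $0<r<r'<r_-$ and $\eta>0$. Take $h'$, $h_1$ and $\phi_1$ as in the previous proof. Choose $h_1$ so close to $h$ that the set $(h_1/h)\overline{G_r}$, which $\phi_1$ maps onto the closed disc of radius $r$, lies in $G_{r'}$.

By the identity theorem, the extension of $p$ is real at real points and satisfies $\D[p]=0$. So $\psi=(1-K)p$ is affine in $x_1$. By Cauchy's estimates, for some $d$,
\[
\psi(x,z)=\sum_{k\ge0}\psi_k(x)\phi_1(z)^k,\qquad|\psi_k(x)|\le Cr^{-k}\exp(C|x|^d).
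\]
Let $u_m=\mathcal R[\sum_{k<m}\psi_k\phi_1^k]$. It solves $\D[u_m]=0$ on $\C^n\times\{|\Im z|<h_1\}$. After enlarging $d$, Lemma~\ref{lem:sideways} gives $|u_m|\le Cr^{-m}\exp(C|x|^d)$ for $|\Im z|<h'$.

Near $z=0$ we have $p-u_m=\mathcal R[\sum_{k\ge m}\psi_k\phi_1^k]$. Lemma~\ref{lem:sideways} with $\delta=1/m$ gives $|p_0-u_m(\cdot,0)|\le(C/m)^m$ on $X'$. Hence $|p-u_m|_\D\le(C/m)^m$. By Lemma~\ref{lem:approx}, there is $\hat p\in\Net$ with
\[
\|\hat p\|\le C(e^\eta/r)^m,\qquad|p-\hat p|_\D\le(C/m)^m .
\]
Eq.~\eqref{eq:m} now gives $\bar M\le(e^\eta/r)^{1+\eta}$. Let $\eta\downarrow0$ and $r\uparrow r_-$.

\emph{Step 2: $\bar M\ge1/r_+$.}
We may assume $\bar M<\infty$. Let $0<r<1/\bar M$. For large integers $k$, let $\eps_k\downarrow0$ be given by $N(\eps_k)=k$. Choose $q_k\in\Net$ with $\Loss(q_k)\le\eps_k^2$ and $\|q_k\|\le r^{-k}$. For any $0<\rho<\rho'<1$, Eq.~\eqref{eq:key} gives
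\begin{equation}\label{eq:telescope}
|q_{k+1}-q_k|\le C(\rho'/r)^k\quad\text{on }U\times\overline{G_\rho}.
\end{equation}
Taking $\rho<\rho'<r$ shows that $q_k$ converges locally uniformly near $X'\times G_r$. The limit $u$ is holomorphic. Since $\Loss(q_k)\to0$, it satisfies $u(\cdot,0)=p_0$ on $X'$, and $\D[u]=0$ on $X'$ for small $t\ge0$. By the identity theorem, $\D[u]=0$ near $X'\times G_r$. Hence $r\le r_+$.

\emph{Step 3: the upper bound on the error.}
Let $0<r<r_-$. By Step 1, $r<1/\bar M$, so Step 2 applies. The PDE and $p_0$ determine all time derivatives at $t=0$. Therefore $u=p$ on $X'\times G_r$.

Take $\rho=\phi(t)<\rho'<1$ with $\rho'\ne r$. We claim that
\[
|p-q_k|\le C(\rho'/r)^k\quad\text{on }X'\times[0,t].
\]
If $\rho'<r$, sum Eq.~\eqref{eq:telescope} over the indices from $k$ on. If $\rho'>r$, sum it over the indices below $k$ and use that $p$ is bounded.

Now let $\hat p\in\mathcal M_\eps$ and $k=\lfloor N(\eps)\rfloor$, so that $\eps\le\eps_k$. Since $\bar M<1/r$ and $N(\eps/2)\sim N(\eps)$, we have $\|\hat p\|\le r^{-k}$ for small $\eps$. Eq.~\eqref{eq:key} at level $\eps_k$ gives $|\hat p-q_k|\le2(\rho'/r)^k$ on $X'\times[0,t]$. Add the two bounds, and let $\rho'\downarrow\phi(t)$ and $r\uparrow r_-$.

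\emph{Step 4: the lower bound on the error.}
Let $A=M(\eps/2)\ge c$. Choose $q\in\Net$ with $\Loss(q)\le\eps^2/4$ and $\|q\|\le3A/2$. Put $A'=\max(A,1)$. If $\|v\|\le1$ and $|v|_\D\le\eps/A'$, then both $q+Av/2$ and $q-Av/2$ lie in $\mathcal M_\eps$. Hence $B^*(\eps,t)\ge\frac A2E(\eps/A',t)$. Since $N(\eps/A')\le N+\log A'/\log\Lambda$, Theorem~\ref{thm:modulus} yields
\begin{equation}\label{eq:lower}
B^*(\eps,t)\ge c\,\max(M(\eps/2),1)^{1-o(1)}\,\phi(t)^{(1+o(1))N}.
\end{equation}
Together with Step 2, this completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:linear}}

Let $\Delta=\det\Sigma$. This function is entire and positive on $[0,\infty)$, so $r_*>0$. It has no zero in the simply connected set $G_{r_*}$. The Gaussian formula therefore extends $p$ with finite order to $\C^n\times G_r$ for every $r<r_*$. Thus $r_-\ge r_*$, and Theorem~\ref{thm:general} gives all the upper bounds on the limits. If $r_*=1$, the lower bounds follow from $M(\eps)\ge c$ and Eq.~\eqref{eq:lower}. From now on let $r_*<1$, so that $\Delta$ has a zero $z_0\in S$ with $|\phi(z_0)|=r_*$.

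The idea is to use a differential operator with entire coefficients that annihilates $p$. The function $H=\Delta^2\partial_z\log p$ is entire in $(x,z)$, and $\mathcal P=\Delta^2\partial_z-H$ satisfies $\mathcal Pp=0$.

Consider any sequence $\eps_j\to0$, and write $N_j=N(\eps_j)$. Let $\hat p_j\in\Net$ satisfy $\Loss(\hat p_j)\le\eps_j^2$ and $A_j:=\max(1,\|\hat p_j\|)\le C^{N_j}$. Put $w_j(z)=(\mathcal P\hat p_j)(0,z)$, which is holomorphic on $S$.

\emph{Step 1: an upper bound on $w_j$.}
Lemma~\ref{lem:short} applies to $(\hat p_j-p)/A_j$. Near $z=0$ we have $\mathcal P\hat p_j=\mathcal P(\hat p_j-p)$. So Cauchy's estimate shows that $\mathcal P\hat p_j/A_j$ has $L^2(X'')$ norm at most $\eps_j^{1-o(1)}$ for $|z|\le\tau/2$. By Lemma~\ref{lem:tube}, the functions $\mathcal P\hat p_j/A_j$ are uniformly bounded on compact subsets of $\mathcal T$. Lemma~\ref{lem:continue} gives, for $0<\rho<\rho'<1$ and large $j$,
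\begin{equation}\label{eq:envelope}
|w_j|\le A_j(\rho')^{N_j}\quad\text{on }\overline{G_\rho}.
\end{equation}

\emph{Step 2: for $\rho\in(r_*,1)$, the functions $w_j$ cannot tend to zero uniformly on $\overline{G_\rho}$.}
Suppose that they do. After decreasing $\rho$ slightly, $\Delta$ has no zero on $\partial G_\rho$. The functions $F_j=\hat p_j(0,\cdot)$ satisfy
\[
\Delta^2F_j'-H(0,\cdot)F_j=w_j .
\]
Eq.~\eqref{eq:holder}, applied to $\hat p_j(\cdot,0)-p_0$, gives $F_j(0)\to p_0(0)$. Integrate the ODE along a path in $\overline{G_\rho}$ that avoids the zeros of $\Delta$, runs from $0$ to $\partial G_\rho$, and then goes once around $\partial G_\rho$. By Gr\"onwall's inequality, the $F_j$ are uniformly bounded on $\partial G_\rho$.

By the maximum principle and Montel's theorem, a subsequence converges on $G_\rho$ to a holomorphic function $F$. It solves the homogeneous ODE with $F(0)=p_0(0)$, so $F=p(0,\cdot)$ near $0$. By the identity theorem,
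\[
(2\pi)^n\Delta F^2=e^{-Q}\quad\text{on }G_\rho\setminus\{\Delta=0\},\qquad Q=\mu^\top\Sigma^{-1}\mu .
\]
The left side tends to zero at $z_0$. But $Q$ is meromorphic, so $e^{-Q}$ has either a nonzero limit or an essential singularity at $z_0$. This is a contradiction.

\emph{Step 3: the limits of $M$ and $B^*$.}
Suppose that $\liminf M(\eps)^{1/N}<1/r_*$. Then there is a sequence as above with $A_j\le r^{-N_j}$ for some $r\in(r_*,1)$. Eq.~\eqref{eq:envelope} with $r_*<\rho<\rho'<r$ contradicts Step 2. So $M(\eps)^{1/N}\to1/r_*$, and Eq.~\eqref{eq:lower} gives the limit of $(B^*)^{1/N}$.

The end of Step 2 also shows that $p(0,\cdot)$ has no holomorphic extension to $G_\rho$ for $\rho>r_*$. Any solution $u$ in Definition~\ref{def:radii} has the same Taylor series in time as $p$. Hence $r_+\le r_*$, and so $r_-=r_+=r_*$.

\emph{Step 4: the lower bound in Eq.~\eqref{eq:every}.}
Suppose that it fails. Then there are $0<\rho_1<\phi(t)$ and $\hat p_j\in\mathcal M_{\eps_j}$ such that $e_j=(p-\hat p_j)(0,\cdot)$ satisfies $|e_j|\le(\rho_1/r_*)^{N_j}$ on $[0,t]$. By Step 3, $A_j\le r_*^{-(1+o(1))N_j}$. The functions
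\[
s_j(z)=\frac1{N_j}\log|w_j(z)|-\log\frac{|\phi(z)|}{r_*}
\]
are subharmonic on $S\setminus\{0\}$. Cover a compact set $Z\subset S\setminus\{0\}$ by finitely many thin annuli in the variable $\phi$, and apply Eq.~\eqref{eq:envelope} to each. This gives $\limsup_j\sup_Zs_j\le0$.

On a small fixed disc centered at $t$, the $e_j$ are holomorphic and bounded by $C^{N_j}$. The left horizontal radius of this disc lies in $[0,t]$. Its harmonic measure in the slit disc tends to $1$ at the center. Fix $\rho_1<\rho_2<\rho_3<\phi(t)$. By the two-constants theorem, there is a smaller concentric disc on which $|e_j|\le(\rho_2/r_*)^{N_j}$ and $|\phi|\ge\rho_3$. Since $w_j=-(\Delta^2\partial_z-H(0,\cdot))e_j$, Cauchy's estimate gives $s_j\le-c$ for large $j$ on a still smaller closed disc $D$.

Let $Z=\{r_*\le|\phi|\le(1+r_*)/2\}$. Choose an annulus $O=\{\alpha<|\phi|<\alpha'\}$, with $0<\alpha<\alpha'<1$, that contains $Z\cup D$. The harmonic measure of $\partial D$ in the connected set $O\setminus D$ has a positive lower bound on $Z\setminus D$. So the two-constants theorem gives $s_j\le-c'<0$ on $Z$ for large $j$.

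Choose $\rho$ with $r_*<\rho<\min(r_*e^{c'},(1+r_*)/2)$. Then $|w_j|\le(e^{-c'}\rho/r_*)^{N_j}\to0$ on $\partial G_\rho$, and hence on $\overline{G_\rho}$. This contradicts Step 2. \qed

\subsection{Proof of Theorem~\ref{thm:nonlinear}}

By Theorem~\ref{thm:general}, it suffices to show that no solution $u$ with $u(\cdot,0)=p_0$ is holomorphic near $(0,0)$. We show that such a solution would force $p_0$ to be bounded along a complex ray on which it grows.

Let $f$ have degree $d\ge2$ and leading coefficient $f_d$. As $\vartheta$ ranges over $(\pi/4,3\pi/4)$, the angle $(d+1)\vartheta$ covers an interval longer than $\pi$. So we can fix $\vartheta$ in that range with $f_d\cos((d+1)\vartheta)<0$. On the ray $x=se^{i\vartheta}$, we then have
\begin{equation}\label{eq:ray}
|p_0(x)|\to\infty\quad\text{as }s\to\infty,\qquad \Re\big(e^{i\vartheta}f(x)\big)\le-cs^2\quad\text{for large }s .
\end{equation}

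\emph{Step 1: solutions of an ODE along the ray.}
Let $\mathcal A\psi=a\psi''-(f\psi)'$. For $\lambda\in\C$, let $Y_0$ and $Y_1$ solve $\mathcal AY=\lambda Y$, with $(Y,Y')$ at $x=0$ equal to $(1,0)$ and $(0,1)$, respectively. They are entire in $(x,\lambda)$. Let $\psi$ be either of them, and put $j=f\psi-a\psi'$. Then
\[
a\psi'=f\psi-j,\qquad j'=-\lambda\psi .
\]
Apply Gr\"onwall's inequality to $\sqrt{1+|\lambda|}\,|\psi|+|j|$ along rays from the origin. This gives $|\psi|+|j|\le C\exp(C\sqrt{|\lambda|})$ on each disc $|x|\le s_0$, with $C=C(s_0)$.

Take $s_0$ large. On the ray of Eq.~\eqref{eq:ray}, for almost every $s\ge s_0$,
\[
a\frac d{ds}|\psi|\le-cs^2|\psi|+|j|,\qquad\frac d{ds}|j|\le|\lambda||\psi| .
\]
So $Z=|j|+a|\lambda||\psi|/(cs^2)$ satisfies $Z'\le|\lambda|Z/(cs^2)$. Hence $|j|\le Z(s_0)\exp(|\lambda|/(cs_0))$ for all $s\ge s_0$. The first inequality then gives
\[
|\psi|\le\max\Big(|\psi(s_0e^{i\vartheta})|,\ \frac{\sup_{s\ge s_0}|j|}{cs_0^2}\Big).
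\]

Since $s_0$ can be arbitrarily large, for every $\delta>0$ we have $|Y_i(x,\lambda)|\le C_\delta e^{\delta|\lambda|}$, uniformly for $x$ on the ray or in any fixed disc. Write $Y_i=\sum_kY_{i,k}(x)\lambda^k$. Cauchy's estimate on $|\lambda|=k/\delta$ gives, on the same sets,
\begin{equation}\label{eq:coeff}
|Y_{i,k}(x)|\le C_\delta\,(e\delta)^k/k! .
\end{equation}

\emph{Step 2: an expansion of $p_0$.}
Suppose that $u$ exists, and let $u_k=\partial_t^ku(\cdot,0)$. Then $\mathcal Au_k=u_{k+1}$. By analyticity, $|u_k(0)|+|u_k'(0)|\le Ck!\,\varrho^{-k}$ for some $\varrho>0$.

Let $\mathcal Vq$ be the solution of $\mathcal A\psi=q$ with $\psi(0)=\psi'(0)=0$. The operator $\mathcal V$ raises the order of vanishing at $0$ by two, and $Y_{i,k}=\mathcal V^kY_{i,0}$. Iterating the identity $u_k=u_k(0)Y_{0,0}+u_k'(0)Y_{1,0}+\mathcal Vu_{k+1}$ gives
\[
p_0=\sum_{k<m}\big(u_k(0)Y_{0,k}+u_k'(0)Y_{1,k}\big)+O(x^{2m})\qquad\text{for every }m .
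\]
By Eq.~\eqref{eq:coeff} with $e\delta<\varrho$, the infinite series converges to an entire function that is bounded on the ray. This function has the same Taylor series as $p_0$, so it equals $p_0$. This contradicts Eq.~\eqref{eq:ray}. \qed

\subsection{Proof of Corollary~\ref{cor:alpha}}

The first claim follows from $\alpha_1(t)\le B^*(\eps,t)/\beta$. If $\beta<B^*(\eps,t)$, choose $q\in\mathcal M_\eps$ and $x_0\in X'$ with $|(p-q)(x_0,t)|>\beta$. Let $\hat e_1$ be the constant of modulus $\beta$ with the sign of $(p-q)(x_0,t)$, and let $\hat p=q-\hat e_1$. Then $|(p-\hat p)(x_0,t)|>2\beta$ and $\alpha_1(t)>1$.

For the last claim, take $\beta=B^*(\eps,t)/2$. By Eq.~\eqref{eq:lower}, $\beta\ge\eps^{o(1)}$, whereas $\Loss^{(1)}\le\eps^2$. For small $\eps$, this pair passes the test and violates its conclusion. \qed

\subsection{Proof of Proposition~\ref{prop:time}}

The inverse of $s(t)$ is
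\[
\vartheta(s)=-\gamma+\frac{T+2\gamma}{1+\gamma^{-1}(T+\gamma)e^{-\beta s}},\qquad\vartheta(0)=0 .
\]
As $\beta\to0$, the image of the strip $\{|\Im s|\le2h\}$ under $\vartheta$ shrinks to $[-\gamma,T+\gamma]$. For small $\beta$ it lies in $O$. Then $u(x,s)=p(x,\vartheta(s))$ satisfies the hypotheses of Lemma~\ref{lem:approx}.

Apply that lemma on $X'\times[0,s(T)]$, with $m$ as in Eq.~\eqref{eq:m}, and let $\eta\to0$ slowly with $\eps$. We obtain $q_\eps\in\Net$ with $\|q_\eps\|\le e^{o(N)}$ and $\|u-q_\eps\|_{C^3}=o(\eps)$. So every near-minimal $v$ has size at most $e^{o(N)}$.

In the variable $s$, the operator $\vartheta'(s)\D$ is the Fokker-Planck operator with smooth coefficients $\vartheta'f$ and $\vartheta'a$. Its loss is equivalent to Eq.~\eqref{eq:loss} up to constants. Lemma~\ref{lem:short} covers this operator, so Eq.~\eqref{eq:key} holds for it as well. Applied to $v-q_\eps$, it gives $|v-q_\eps|\le\phi(s(T))^{(1-o(1))N}$ on $X'\times[0,s(T)]$. Adding $|u-q_\eps|=o(\eps)$ completes the proof. \qed

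\end{document}
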